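# Smoothness thresholds for central paths in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logarithmic barrier on convex programs with a Slater point, a nonempty bounded optimal set, and growth of integer order $m\ge2$. The dual central path converges if the data are of class $C^m$, and its final part has finite length if they are of class $C^{m,\alpha}$. The same holds for the primal path under a convexity condition, which is automatic when the solution is unique or the constraints are linear or quadratic. Either path can diverge for $C^{m-1,1}$ data and, when $m$ is even, can have infinite length for $C^m$ data. Without growth, every map on an interval with nonempty convex values and compact graph is the central path of a $C^\infty$ convex program.

**Key words.** Central path – Convex optimization – Error bound – Finite length – Logarithmic barrier

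## 1. Introduction

A barrier method follows the minimizers of a family of unconstrained problems as a parameter $\mu$ decreases to zero [7]. These minimizers form the primal central path, and the associated multiplier estimates form the dual one. One would like both paths to have a limit and to reach it after a finite distance.

For nonlinear convex programs, the known results require special structure. McLinden [13] described the limit under strict complementarity. For analytic data, Monteiro and Zhou [14] proved that the primal path converges, and Graña Drummond and Peterzil [10] obtained primal-dual convergence, also for semidefinite constraints. Other structural assumptions are studied in [4, 5, 12]. Wright and Orban [18] treat isolated solutions that satisfy a second-order condition.

In the opposite direction, Gilbert, Gonzaga and Karas [9] constructed $C^\infty$ convex objectives in the plane whose central path is an antenna with infinitely many branches, or a zig-zag of infinite length. Bolte and Pauwels [2] later gave counterexamples of every finite order of smoothness for Legendre barriers and Tikhonov paths.

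In the examples of [9], smoothness is paid for with flatness. The $C^q$ objective is built on the profile $y^{q+1}$, and the $C^\infty$ objective on a profile smaller than every power of $y$. We ask whether this is unavoidable. *If the objective grows at least like the $m$th power of the distance to the optimal set, how many derivatives force the central path to behave well?*

Assume a Slater point and a nonempty bounded optimal set. The answer has three levels.

- With data of class $C^{m-1,1}$, the path may have no limit.
- With data of class $C^m$, it converges, but for even $m$ its length may be infinite.
- With data of class $C^{m,\alpha}$, for any $\alpha>0$, its final part has finite length.

For the dual path, no further assumption is needed. For the primal path we need the barrier induced on the optimal set to be strictly convex at the second level, and to have a positive definite Hessian at the third. Both conditions hold if the solution is unique or the constraints are linear or quadratic. For $C^\infty$ data, it suffices that this barrier be nowhere flat, which covers all analytic constraints.

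The thresholds depend neither on the dimension nor on the number of constraints. We assume neither strict complementarity nor independence of the active gradients, and the Hessian of the penalized function may be singular along the path. We know of no earlier finite-length result for nonanalytic problems this degenerate.

The proofs use two tools. The first is an anisotropic rescaling around the optimal set, a constrained analogue of Schulz's normal form for convex functions of finite type [16]. The second is local comparison with polynomial problems, in the spirit of Yomdin [19] and Buhovsky et al. [3]. A comparable trade-off between smoothness and degeneracy was found by Parusiński and Rainer [15] for the roots of a univariate polynomial.

Section 3 contains the examples. Sections 4, 6 and 7 treat increasingly smooth data, and Section 5 gives a criterion for finite length.

## 2. Background

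We consider the problem

$$\text{minimize } f(z)\quad\text{subject to } c_i(z)\ge0,\quad i=1,\dots,p, \tag{1}$$

where the *data* $f,-c_1,\dots,-c_p:\mathbb R^n\to\mathbb R$ are convex. Except in Theorem 1, we always make the following assumptions.

**(A1)** There is a point $z^\circ$ with $c_i(z^\circ)>0$ for all $i$.

**(A2)** The optimal set $S$ is nonempty and bounded. The optimal value is normalized to $0$.

**(A3)** There are an integer $m\ge2$ and $\gamma>0$ such that $f(z)\ge\gamma\operatorname{dist}(z,S)^m$ for all feasible $z$ near $S$.

Smoothness is required only on a neighborhood of $S$. The class $C^{k,\alpha}$, $0<\alpha\le1$, consists of the $C^k$ functions whose $k$th derivatives are $\alpha$-Hölder. The letter $C$ denotes positive constants, independent of $\mu$, which may change from one occurrence to the next.

The *residual* $\rho=\max\{f,-c_1,\dots,-c_p\}$ is convex and nonnegative. It equals $f$ on the feasible set and vanishes exactly on $S$. Hence it grows at least linearly at infinity. For $\mu>0$, set

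$$\Phi_\mu=f-\mu\sum_i\log c_i,\qquad \chi(\mu)=\operatorname{argmin}\Phi_\mu ,$$

with $\Phi_\mu=+\infty$ where some $c_i\le0$. The *primal central path* $\chi$ has nonempty convex values and a closed graph, and it is locally bounded. It is therefore continuous on any interval where it is single-valued.

By strict concavity of the logarithm, each $c_i$ is constant on $\chi(\mu)$. The *dual central path* is thus well defined by $\lambda_i(\mu)=\mu/c_i(z)$, $z\in\chi(\mu)$.

We say that a path *converges* if all its points tend to a single limit as $\mu\to0$. It has *finite length* if it is single-valued and of bounded variation on some interval $(0,\mu_0]$.

Let $L_\mu=f-\sum_i\lambda_i(\mu)c_i$ and $\phi(t)=t-1-\log t\ge0$. For $z\in\chi(\mu)$ and strictly feasible $u$,

$$\Phi_\mu(u)-\Phi_\mu(z)=L_\mu(u)-L_\mu(z)+\mu\sum_i\phi\Big(\frac{c_i(u)}{c_i(z)}\Big). \tag{2}$$

The last sum is $O(\|u-z\|^2)$ as $u\to z$, so $z$ minimizes the convex function $L_\mu$ on $\mathbb R^n$. Equivalently,

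$$\frac{f(z)}\mu+\sum_i\frac{c_i(u)}{c_i(z)}\le p+\frac{f(u)}\mu\qquad\text{for all }u\in\mathbb R^n. \tag{3}$$

Taking $u\in S$, and then $u=z^\circ$, gives for $\mu\le1$

$$0\le f(z)\le p\mu,\qquad c_i(z)\ge\mu/C,\qquad \lambda_i(\mu)\le C. \tag{4}$$

**Lemma 1.** *If $\rho(z)\le1$, then $\operatorname{dist}(z,S)\le C\rho(z)^{1/m}$ and $|f(z)|\le C\rho(z)$.*

*Proof.* Let $r=\rho(z)$ and $t=r/(r+\min_ic_i(z^\circ))$. The point $z'=z+t(z^\circ-z)$ is feasible and $\|z'-z\|\le Cr$. Since $f$ is Lipschitz on bounded sets, $0\le f(z')\le Cr$ and $|f(z)|\le Cr$. For small $r$ the point $z'$ is near $S$, and (A3) gives the distance bound. For the other values of $r$ it follows from the boundedness of $\{\rho\le1\}$. □

Place the origin in the relative interior of $S$. Choose orthonormal coordinates $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ in which the affine hull of $S$ is $\{y=0\}$, and write the relative interior as $U\times\{0\}$.

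Let $B=\{i:c_i(0)>0\}$. By concavity, $c_i$ is positive on $U\times\{0\}$ if $i\in B$, and vanishes on $S$ otherwise. The *barrier of the optimal set* is

$$b(x)=-\sum_{i\in B}\log c_i(x,0),\qquad x\in U .$$

**Lemma 2.** *Let the data be of class $C^m$. At each relative boundary point of $S$, some $c_i$ with $i\in B$ vanishes. Moreover, there is a compact convex set $Q\subset U$ such that, for small $\mu$, every $(x,y)\in\chi(\mu)$ satisfies $x\in Q$ and $\|y\|\le C\mu^{1/m}$.*

*Proof.* Suppose that $\bar z$ is a relative boundary point with $c_i(\bar z)>0$ for all $i\in B$. The remaining data vanish on the segment $[0,\bar z]$, so Taylor's formula gives $\rho((1+t)\bar z)=o(t^m)$ as $t\downarrow0$. A supporting hyperplane at $\bar z$, taken within the affine hull of $S$, gives $\operatorname{dist}((1+t)\bar z,S)\ge t/C$. This contradicts Lemma 1.

By (3) with $u=0$, the cluster points of the path lie in $\{z\in S:c_i(z)\ge c_i(0)/p,\ i\in B\}$. This is a compact subset of $U\times\{0\}$, which gives $Q$. The bound on $y$ follows from (4) and Lemma 1. □

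We call $b$ *nowhere flat* if, for each $x\in U$ and $d\ne0$, some derivative of order at least two of $s\mapsto b(x+sd)$ is nonzero at $0$. Thus

$$\nabla^2b\succ0\text{ on }U\ \Longrightarrow\ b\text{ is nowhere flat}\ \Longrightarrow\ b\text{ is strictly convex}.$$

All three conditions hold vacuously if $S$ is a point. For $C^m$ data, Lemma 2 shows that $b$ tends to $+\infty$ at both ends of every chord of $U$. Hence $b$ is nowhere flat if the constraints are analytic. If they are linear or quadratic, then $\nabla^2b\succ0$, because $d^\top\nabla^2b(x)d=0$ would make every $c_i$, $i\in B$, constant on the chord through $x$ with direction $d$.

## 3. Examples

In this section $(x,y)$ denotes ordinary coordinates. We first show that, without (A3), smoothness places no restriction on the shape of the path.

Azagra and Ferrera [1] realized every closed convex set as the set of minimizers of a smooth convex function. Garrido, Pérez-Aros and Vilches [8] gave parametric versions, with functions convex in the minimization variable. We need convexity in all the variables together, and obtain it from a smoothed maximum similar to that of [9, Section 4].

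**Theorem 1.** *Let $\Gamma:[0,1]\rightrightarrows\mathbb R^k$ have nonempty convex values and compact graph $\{(x,y):x\in\Gamma(y)\}$. There is a $C^\infty$ function $W\ge0$ on $\mathbb R^{k+1}$, whose zero set in $\mathbb R^k\times[0,1]$ is this graph, such that $y^2+W$ is convex. For the problem of minimizing $y^2+W$ subject to $y\ge0$,*

$$\chi(2y^2)=\Gamma(y)\times\{y\},\qquad 0<y\le1 .$$

*Proof.* Let $\theta(s)=0$ for $s\le0$ and $\theta(s)=\int_0^se^{-1/t}dt$ for $s>0$. This function is smooth and convex, with $0\le\theta'\le1$.

Take $(\bar x,\bar y)\in\mathbb R^k\times[0,1]$ outside the graph. Choose an affine function $\ell$ with $\ell(\bar x)>0$ and $\ell<0$ on $\Gamma(\bar y)$. By compactness, $\ell<0$ on $\Gamma(y)$ for $y$ near $\bar y$. Hence $\ell(x)\le K(y-\bar y)^2$ on the whole graph if $K$ is large.

The function $\theta(\ell(x)-K(y-\bar y)^2)$ vanishes on the graph and is positive near $(\bar x,\bar y)$. Since $\theta''\ge0$ and $\theta'\le1$, adding $Ky^2$ makes its Hessian positive semidefinite.

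Choose countably many such functions $W_j$, with constants $K_j$, whose positivity sets cover the complement of the graph in $\mathbb R^k\times[0,1]$. Set $W=\sum_j\varepsilon_jW_j$, where the $\varepsilon_j>0$ are so small that $\sum_j\varepsilon_jK_j\le1$ and all derivatives of the series converge locally uniformly. The formula for $\chi$ holds because $y^2-\mu\log y$ is minimized exactly where $\mu=2y^2$. □

The remaining examples satisfy (A1)–(A3). In the first two, $\delta>0$ is small and $\sigma$ is one of the functions

$$\sigma_1(s)=\frac{\sin s}2,\qquad \sigma_2(s)=\frac{\sin s}{2\sqrt{1+s^2}} .$$

*Example 1.* The constraints are $y\ge0$ and $1\pm x\ge0$. On $[-2,2]^2$, let

$$f(x,y)=|y|^ma(x,\log|y|),\qquad a(x,s)=1+\delta(x-\sigma(s))^2,$$

with $f(x,0)=0$. For $y>0$,

$$f_{xx}=2\delta y^m,\qquad f_{xy}=O(\delta)\,y^{m-1},\qquad f_{yy}=\big(m(m-1)+O(\delta)\big)y^{m-2}.$$

This Hessian is positive definite for small $\delta$. As $f$ is $C^1$ and even in $y$, it is convex on the square, and it extends to a finite convex function on the plane. We have $S=[-1,1]\times\{0\}$, and (A3) holds.

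The derivatives of $f$ of order $j\le m$ are $O(|y|^{m-j})$, so $f\in C^{m-1,1}$ near $S$. If $\sigma=\sigma_2$ and $m$ is even, those of $f-y^m(1+\delta x^2)$ are $o(|y|^{m-j})$, so $f\in C^m$.

The barrier is strictly convex, so the path is a continuous curve, and $y\to0$ along it. Its equations give

$$\mu=y^m(ma+a_s),\qquad x\Big(\delta+\frac{ma+a_s}{1-x^2}\Big)=\delta\,\sigma(\log y).$$

Hence $|x|\le\frac12$, and $x$ equals $\sigma(\log y)$ times a positive factor bounded away from zero. With $\sigma_1$ the primal path has no limit. With $\sigma_2$ it has infinite length, since the harmonic series diverges.

*Example 2.* Let $g(y)=|y|^me^{\delta\sigma(\log|y|)}$, $g(0)=0$, and consider

$$\text{minimize } x\quad\text{subject to } x\ge0,\quad x-g(y)\ge0,\quad y\ge0 .$$

For $y>0$, put $\kappa=yg'/g=m+\delta\sigma'(\log y)$. Then $y^2g''/g=\kappa(\kappa-1)+\delta\sigma''>0$, so $g$ is convex. It has the same smoothness as the objective of Example 1. The origin is the unique solution, and (A3) holds.

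On the path, $\lambda_1+\lambda_2=1$ and $x-g=yg'=\kappa g$. Therefore $\lambda_1=\kappa/(2\kappa+1)$. With $\sigma_1$ the dual path has no limit, and with $\sigma_2$ it has infinite length.

*Example 3.* For $C^{m-1,1}$ data, uniqueness of the solution does not ensure finite primal length. We use the single constraint $y\ge0$ in the plane, as in [9].

Let $W$ be given by Theorem 1 for a continuous, nowhere differentiable function $\Gamma$ with $\Gamma(1)=0$. Let $T=1+m(y-1)$ be the tangent to $\|z\|^m$ at $(0,1)$, and put $P=\|z\|^m-T$. Choose $r>0$ so that $\{P\le3r\}$ lies in the open disc $\Delta$ of radius $\frac14$ about $(0,1)$.

Let $\vartheta$ be smooth and convex, equal to $2r$ on $(-\infty,r]$ and to the identity on $[3r,\infty)$. Let $\xi\ge0$ be smooth, supported in $\Delta$, and equal to $1$ near $\{P\le3r\}$. On $\Delta$, set

$$f=T+\vartheta(P)+\varepsilon\,\xi\cdot(y^2+W).$$

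Near $\{P\le3r\}$ this is a sum of convex functions. Elsewhere in $\Delta$ it is a small perturbation of the strongly convex function $\|z\|^m$. So $f$ is convex on $\Delta$ for small $\varepsilon>0$.

Extend $f$ to the disjoint discs $2^{-j}\Delta$ by $f(z/2)=2^{-m}f(z)$, and set $f=\|z\|^m$ elsewhere. The result is convex, of class $C^{m-1,1}$, and at least $\|z\|^m$.

On the graph of $\Gamma$ inside $\{P<r\}$ we have $\nabla f=(0,m+2\varepsilon y)$. These points are therefore central, and so are their scaled copies. The path contains nonrectifiable arcs for arbitrarily small $\mu$.

*Example 4.* Some condition on $b$ is needed for the primal path, even with $C^\infty$ data. Take $W$ for $\Gamma(y)=\{\sin(1/y)\}$, $\Gamma(0)=[-2,2]$. Let $c$ be smooth and concave, with $c=1$ on $[-1,1]$ and $c(\pm2)=0$. Minimize $y+y^2+W$ subject to $y\ge0$ and $c(x)\ge0$. Then (A3) holds for every $m$, but the path is $x=\sin(1/y)$.

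## 4. Data of class $C^m$

From now on the data are at least of class $C^m$, and we use the coordinates of Section 2. If $n_2=0$, Lemma 2 gives $\chi(\mu)=\operatorname{argmin}b$ for small $\mu$, and all the theorems below are immediate. We therefore assume $n_2\ge1$.

Our aim is to rescale $y$ so that the penalized problems have a limit. The first lemma finds the scales.

**Lemma 3.** *There are orthonormal coordinates on $\mathbb R^{n_2}$ and rational numbers $w_j\in[1/m,1]$ such that $D_\mu=\operatorname{diag}(\mu^{w_j})$ has the following properties.*

*(i) For every compact $Q'\subset U$ there is a constant $C$ such that, if $x\in Q'$, $t\ge1$, $\mu\le1$ and $\rho(x,D_\mu\eta)\le t\mu$, then $\|\eta\|\le Ct$.*

*(ii) There are a sequence $\mu_k\to0$ and an open convex set $\mathcal O\subset U\times\mathbb R^{n_2}$, projecting onto $U$, such that $\rho(x,D_{\mu_k}\eta)\le\mu_k$ for all $(x,\eta)\in\mathcal O$ and all $k$.*

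*Proof.* Let $Y_\mu=\{y:\rho(0,y)\le\mu\}$. By convexity, $Y_\mu\subset Y_{t\mu}\subset tY_\mu$ for $t\ge1$. For $\mu\le1$, the set $Y_\mu$ contains the centered ball of radius $\mu/C$, since $\rho$ is locally Lipschitz. By Lemma 1 it lies in the ball of radius $C\mu^{1/m}$.

Let $\hat\rho$ be the maximum of the Taylor polynomials of degree $m$ at $0$ of $f(0,\cdot)$ and the $-c_i(0,\cdot)$. It differs from $\rho(0,\cdot)$ by $o(\|y\|^m)$. By Lemma 1, $\frac12\rho(0,\cdot)\le\hat\rho\le2\rho(0,\cdot)$ on a small closed ball. For small $\mu$, the part $\hat Y_\mu$ of this ball where $\hat\rho\le\mu$ therefore satisfies

$$\tfrac12Y_\mu\subset\hat Y_\mu\subset2Y_\mu .$$

For a linear form $\ell\ne0$, the quantity $\max_{\hat Y_\mu}|\ell|$ is a positive semialgebraic function of $\mu$. Such a function is asymptotic at $0$ to a positive multiple of a rational power [6]. Hence $\max_{Y_\mu}|\ell|$ has exact order $\mu^{w(\ell)}$, with $w(\ell)\in[1/m,1]$ rational.

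The sets $\{0\}\cup\{\ell:w(\ell)\ge a\}$ are nested subspaces. Choose orthonormal coordinates $y_j$ such that each of these subspaces is spanned by some of them, and put $w_j=w(y_j)$. Every nonzero combination of coordinates of the same weight $a$ then has weight exactly $a$. The sets $K_\mu=D_\mu^{-1}Y_\mu$, $\mu\le1$, are uniformly bounded.

(i) Choose $s>0$ with $-sQ'\subset U$. The point $(0,\frac s{1+s}D_\mu\eta)$ is a convex combination of $(x,D_\mu\eta)$ and $(-sx,0)\in S$. Hence $\frac s{1+s}D_\mu\eta\in Y_{t\mu}\subset tY_\mu$, which gives the bound.

(ii) Let $Z$ be the set of linear forms with $\liminf_{\mu\to0}\max_{K_\mu}|\ell|=0$. It is a cone, and it is closed because the $K_\mu$ are uniformly bounded. For $0<t\le1$,

$$D_tK_\mu=D_{\mu/t}^{-1}Y_\mu\subset K_{\mu/t},$$

so $\ell\in Z$ implies $\ell\circ D_t\in Z$.

Suppose that $0\ne\ell\in Z$, and let $a$ be the least weight of a coordinate occurring in $\ell$. As $t\to0$, the forms $t^{-a}\ell\circ D_t$ tend to the part $\ell_a\ne0$ of $\ell$ of weight $a$. Thus $\ell_a\in Z$. But $\max_{K_\mu}|\ell_a|=\mu^{-a}\max_{Y_\mu}|\ell_a|$ is bounded away from zero. This contradiction shows that $Z=\{0\}$.

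Take $\mu_k\to0$ such that $K_{\mu_k}$ converges in the Hausdorff metric. The limit is convex and contains $0$, and it lies in no hyperplane since $Z=\{0\}$. After dropping finitely many terms, all the $K_{\mu_k}$ contain a common open ball $V$. By convexity of $\rho$, the set

$$\mathcal O=\{((1-t)x,\,t\eta):x\in U,\ \eta\in V,\ 0<t<1\}$$

has the required properties. □

Let $g$ be one of $f,c_1,\dots,c_p$. Define $v(g)$ as the minimum of $1$ and of the numbers $w\cdot\beta$, over the multi-indices $|\beta|\le m$ for which $\partial_y^\beta g(\cdot,0)$ is not identically zero on $U$. Write $v_i=v(c_i)$. For $\zeta=(x,\eta)\in U\times\mathbb R^{n_2}$, set

$$g^\mu(\zeta)=\mu^{-v(g)}g(x,D_\mu\eta),\qquad g^0(\zeta)=\sum_{w\cdot\beta=v(g)}\partial_y^\beta g(x,0)\frac{\eta^\beta}{\beta!}. \tag{5}$$

Only indices $|\beta|\le m$ occur in this sum, because $w_j\ge1/m$. For the same reason, the Taylor remainder of order $m$ in $y$, evaluated at $y=D_\mu\eta$, is $o(\mu)$. Hence $g^\mu\to g^0$ locally uniformly.

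In particular $f^0$ is convex and the $c_i^0$ are concave. For $i\in B$ we have $v_i=0$ and $c_i^0(\zeta)=c_i(x,0)$. Let

$$\Omega=\{\zeta\in U\times\mathbb R^{n_2}:c_i^0(\zeta)>0\text{ for all }i\}.$$

We call $\zeta$ a *rescaled central point* if $(x,D_\mu\eta)\in\chi(\mu)$.

**Lemma 4.** *We have $v(f)=1$. There is a compact convex set $\mathcal K\subset\Omega$ that contains all rescaled central points for small $\mu$.*

*Proof.* If $v(g)<1$, then $g^0$ is not identically zero. It is a polynomial in $\eta$, and every fiber of $\mathcal O$ over $U$ is nonempty and open. So $g^0$ is not identically zero on $\mathcal O$.

Lemmas 1 and 3(ii) give $|f(x,D_{\mu_k}\eta)|\le C\mu_k$ on $\mathcal O$, which forces $v(f)=1$. Likewise, if $v_i<1$, the bound $c_i(x,D_{\mu_k}\eta)\ge-\mu_k$ gives $c_i^0\ge0$ on $\mathcal O$. Being concave and not identically zero there, $c_i^0$ is positive on $\mathcal O$.

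Since $w_j\le1$, the rescaled images $(\mu x^\circ,\mu D_\mu^{-1}y^\circ)$ of the points $\mu z^\circ$ converge to some $\zeta^\circ=(0,\eta^\circ)$. Concavity gives $c_i(\mu z^\circ)\ge\mu c_i(z^\circ)$. Hence $c_i^0(\zeta^\circ)\ge0$ for all $i$, with strict inequality when $v_i=1$. Moving $\zeta^\circ$ slightly toward a point of $\mathcal O$ produces a point $\zeta^1=(x^1,\eta^1)\in\Omega$.

Let $\zeta$ be a rescaled central point, with $\mu$ small. Inequality (3) at $u=(x^1,D_\mu\eta^1)$ gives

$$\sum_i\frac{c_i^\mu(\zeta^1)}{c_i^\mu(\zeta)}\le p+f^\mu(\zeta^1),$$

so $c_i^\mu(\zeta)\ge1/C$. By (4) and Lemmas 2 and 3(i), we also have $x\in Q$ and $\|\eta\|\le C$. Uniform convergence now gives $c_i^0(\zeta)\ge1/(2C)$. These last three conditions define $\mathcal K$. □

For $\mu\ge0$, set $G_\mu=f^\mu-\sum_i\log c_i^\mu$. When $\mu>0$,

$$G_\mu(\zeta)=\frac1\mu\Phi_\mu(x,D_\mu\eta)+\Big(\sum_iv_i\Big)\log\mu . \tag{6}$$

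Thus rescaled central points minimize $G_\mu$. Moreover, $G_\mu\to G_0$ uniformly on compact subsets of $\Omega$.

**Lemma 5.** *If $G_0$ is affine on a segment of $\Omega$, then every $c_i^0$ is constant on it. If $b$ is strictly convex, so is $G_0$.*

*Proof.* Each convex summand of $G_0$ must be affine on the segment. The exponential of an affine function is concave only if it is constant, which proves the first claim.

If $b$ is strictly convex, it follows that $x$ is constant on the segment. Suppose that the segment is not a point. Since $f^0$ and the $c_i^0$ are polynomials in $\eta$, on the whole line through the segment the $c_i^0$ are positive constants and $f^0$ is affine. On a half-line we have $f^0<t$ for some $t\ge1$. Each point of this half-line satisfies $\rho(x,D_\mu\eta)\le t\mu$ for small enough $\mu$. This contradicts Lemma 3(i). □

**Theorem 2.** *Assume (A1)–(A3), with data of class $C^m$ near $S$.*

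*(i) The dual path converges. More precisely, $\lambda_i(\mu)\sim a_i\mu^{1-v_i}$, with $a_i>0$ and $v_i\in[0,1]$ rational.*

*(ii) If $b$ is strictly convex, the primal path converges to a point in the relative interior of $S$.*

*Proof.* The rescaled central points stay in $\mathcal K$, and their cluster points minimize $G_0$ on $\Omega$. By Lemma 5, each $c_i^0$ takes a single positive value on the set of these minimizers. Since

$$\lambda_i(\mu)=\mu^{1-v_i}/c_i^\mu(\zeta), \tag{7}$$

this proves (i). If $b$ is strictly convex, $G_0$ has a unique minimizer $\bar\zeta=(\bar x,\bar\eta)$. The rescaled central points tend to $\bar\zeta$, and the central points tend to $\bar z=(\bar x,0)$. □

## 5. Bounding the length of a curve

This section is independent of the preceding ones. The implicit function theorem is not available along our paths, so we need a criterion for finite length that uses no derivative of the curve.

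Call a real function *$N$-monotone* if its interval of definition can be partitioned into at most $N$ intervals, possibly points, on each of which it is monotone. Continuity is not required.

**Lemma 6.** *Let $u$ be a continuous map from a compact interval to $\mathbb R^k$. Suppose that there are constants $A>1$, $C_0>0$, $h_0>0$ and $N$ with the following property. Whenever $0<h\le h_0$ and all coordinates of $u$ have oscillation at most $h$ on a compact subinterval $J$, each coordinate is within $C_0h^A$ on $J$ of an $N$-monotone function.*

*Then $u$ has finite length. Moreover, every subarc of sufficiently small diameter has length at most a fixed constant times its diameter.*

*Proof.* We use the truncated variation of Łochowski [11],

$$V_\varepsilon(g)=\sup_{t_0<\dots<t_r}\ \sum_j\big(|g(t_{j+1})-g(t_j)|-\varepsilon\big)_+ .$$

Put $V(\varepsilon)=\sum_iV_\varepsilon(u_i)$. By uniform continuity this is finite for $\varepsilon>0$. As $\varepsilon\downarrow0$, it increases to the sum $V(0)$ of the total variations of the coordinates.

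Suppose that $\hat g$ is $N'$-monotone and $|g-\hat g|\le\varepsilon/2$. Then

$$V_\varepsilon(g)\le V_0(\hat g)\le V_{3\varepsilon}(\hat g)+6N'\varepsilon\le V_{2\varepsilon}(g)+6N'\varepsilon . \tag{8}$$

The outer inequalities hold because the increments of $g$ and $\hat g$ differ by at most $\varepsilon$. For the middle one, keep only the first and last points of a given partition in each interval of monotonicity. This preserves the sum of the absolute increments of $\hat g$ and leaves at most $2N'$ terms.

Given a small $\varepsilon>0$, define $h$ by $\varepsilon=2C_0h^A$. Since $A>1$, we have $h\le h_0$ and $2\varepsilon\le h/2$. Cut the domain, from left to right, into maximal intervals on which all coordinates have oscillation at most $h$. On each of them except the last, some coordinate has oscillation exactly $h$. Their number is therefore at most

$$1+2V(h/2)/h\le1+2V(2\varepsilon)/h .$$

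Joining the approximations on these intervals, we may apply (8) to each coordinate with $N'\le N(1+2V(2\varepsilon)/h)$. This gives

$$V(\varepsilon)\le\big(1+C\varepsilon^{1-1/A}\big)V(2\varepsilon)+C\varepsilon .$$

Apply this at $\varepsilon/2,\varepsilon/4,\dots$. The product of the factors converges, so $V(0)\le C(V(\varepsilon)+\varepsilon)<\infty$. The same estimate holds, with the same constants, on every subinterval. On a subarc of diameter $\varepsilon$ we have $V(\varepsilon)=0$, which proves the last claim. □

The $N$-monotone functions will come from problems with polynomial data.

**Lemma 7.** *Given $n$, $p\ge0$ and a degree $k$, there is an $N$ with the following property. Let $P_0,\dots,P_p$ be polynomials of degree at most $k$ in $(u,t)\in\mathbb R^n\times\mathbb R$, and let $\mathcal B$ be a closed ball. Suppose that*

$$u\mapsto P_0(u,t)-t\sum_{i=1}^p\log P_i(u,t)$$

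*has a minimizer on $\{u\in\mathcal B:P_i(u,t)>0,\ i=1,\dots,p\}$ for every $t$ in an interval $J$. Then minimizers can be chosen so that each coordinate is an $N$-monotone function of $t\in J$.*

*Proof.* The real field with the exponential function is o-minimal [17]. In an o-minimal expansion of the real field, a definable family of nonempty sets has a definable selection. Also, for a definable family of functions of one variable, the domains split into a uniformly bounded number of intervals of monotonicity [6]. Apply these two facts to the sets of minimizers, taking as parameters the coefficients of the $P_i$ and the center and radius of $\mathcal B$. □

## 6. Data of class $C^{m,\alpha}$

We now assume that the data are of class $C^{m,\alpha}$, and put $q=m+\alpha$. A monotonicity argument controls the multipliers, and bounds the motion in $x$ by the motion in $y$. Lemma 6 then controls $y$.

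**Lemma 8.** *There are an integer $M\ge m$ and $\tau_0>0$ such that the following hold, with $\mu=\tau^M$.*

*(i) The first two $\tau$-derivatives of $f^\mu$, $c_i^\mu$ and $G_\mu$ are bounded on $\mathcal K\times(0,\tau_0]$.*

*(ii) For any choice $\zeta(\tau)$ of rescaled central points, there is a bounded function $\omega$ on $(0,\tau_0]$, continuous if $\zeta$ is, such that for $\tau<\tau'$*

$$\tau'-\tau\le\Delta\omega,\qquad G_\mu(\zeta(\tau'))-G_\mu(\zeta(\tau))\le(\Delta\omega)^2, \tag{9}$$

*where $\Delta\omega=\omega(\tau')-\omega(\tau)$.*

*Proof.* (i) For a data function $g$, let $E(x,y)$ be its Taylor remainder of order $m$ in $y$. Then $|\partial_y^\beta E|\le C\|y\|^{q-|\beta|}$ for $|\beta|\le2$. For $y=D_\mu\eta$ we have $\|(\mu\partial_\mu)^jy\|\le\|y\|\le C\mu^{1/m}$.

The terms of $g^\mu-g^0$ other than the remainder are positive powers of $\mu$ with bounded coefficients. Hence, for some $\delta>0$,

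$$|(\mu\partial_\mu)^j(g^\mu-g^0)|\le C\mu^\delta\quad\text{on }\mathcal K,\qquad j=0,1,2 .$$

Take $M\ge\max\{m,2/\delta\}$. This gives the bounds for $f^\mu$ and $c_i^\mu$. The bound for $G_\mu$ follows, since $c_i^\mu\ge1/C$ on $\mathcal K$ for small $\mu$.

(ii) By (i), the function $H(\zeta,\tau)=G_{\tau^M}(\zeta)-C\tau^2$ is concave in $\tau$ if $C$ is large. Let $\pi(\tau)=(\partial_\tau H)(\zeta(\tau),\tau)$, a bounded function. Write $\zeta=\zeta(\tau)$ and $\zeta'=\zeta(\tau')$. Using concavity, the optimality of $\zeta'$, and concavity again, we get

$$\begin{aligned}H(\zeta',\tau)&\le H(\zeta',\tau')-\pi(\tau')(\tau'-\tau)\\&\le H(\zeta,\tau')-\pi(\tau')(\tau'-\tau)\\&\le H(\zeta,\tau)+(\pi(\tau)-\pi(\tau'))(\tau'-\tau).\end{aligned}$$

Since $H(\zeta',\tau)\ge H(\zeta,\tau)$, the function $\pi$ is nonincreasing. Thus $\omega(\tau)=\tau-\pi(\tau)$ satisfies (9). □

For the primal path, assume that $\nabla^2b\succ0$. On a ball around the limit $\bar z$, the Hessian of $-\sum_{i\in B}\log c_i$ is bounded and its $xx$-block is uniformly positive definite. Its quadratic form at $d=(d_x,d_y)$ is therefore at least $\|d_x\|^2/C-C\|d_y\|^2$.

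The other terms of $\Phi_\mu/\mu$ are convex, and $\nabla\Phi_\mu$ vanishes on $\chi(\mu)$. Hence, if $z\in\chi(\mu)$ and $z+d$ both lie in this ball,

$$\|d_x\|^2\le C\Big(\frac{\Phi_\mu(z+d)-\Phi_\mu(z)}\mu+\|d_y\|^2\Big). \tag{10}$$

The next lemma is the main estimate. If the penalized function is very flat along a short step, it remains flat along a much longer one. By (A3), such a step must be almost parallel to $S$.

**Lemma 9.** *Assume that $\nabla^2b\succ0$, and let $\nu=m+\alpha/2$. There is an $A>1$ such that, for small $\mu$, $z\in\chi(\mu)$ and $d\ne0$, the inequalities*

$$\Phi_\mu(z+d)-\Phi_\mu(z)\le\|d\|^\nu\le\mu$$

*imply $\mu\le C\|d\|^{\nu-2}$ and $\|d_y\|\le C\|d\|^A$.*

*Proof.* Put $r=\|d\|$, $e=d/r$ and $R=\mu^{1/\nu}\ge r$. The function $\ell(s)=L_\mu(z+se)-L_\mu(z)$ is convex and nonnegative, and $\ell\le r^\nu$ on $[0,r]$ by (2).

The multipliers are bounded, so the Taylor polynomial $P$ of degree $m$ of $\ell$ at $0$ satisfies $|\ell(s)-P(s)|\le Cs^q$ on $[0,R]$. Thus $|P|\le Cr^\nu$ on $[0,r]$. By equivalence of norms on polynomials of degree at most $m$,

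$$|P(R)|\le C(R/r)^mr^\nu\le CR^\nu .$$

Therefore

$$\ell(R)\le C\mu. \tag{11}$$

Let $e_i(s)=c_i(z)+s\nabla c_i(z)^\top e-c_i(z+se)$. Since $\nabla L_\mu(z)=0$ and all summands of $L_\mu$ are convex, we have $0\le\lambda_ie_i\le\ell$.

By (2), the ratio $t_i=c_i(z+d)/c_i(z)$ satisfies $\phi(t_i)\le(r/R)^\nu\le(r/R)^2\le1$. Hence $|t_i-1|\le Cr/R$, and

$$\lambda_i\,r\,|\nabla c_i(z)^\top e|\le\mu|t_i-1|+\ell(r)\le C\mu r/R .$$

Together with (11), this gives $\lambda_i|c_i(z+Re)-c_i(z)|\le C\mu$. Using (4) and (11) once more, we find a constant $C_1\ge1$ with

$$|c_i(z+Re)-c_i(z)|\le C_1c_i(z),\qquad f(z+Re)\le C_1\mu .$$

By convexity, the point $z+Re/C_1$ is feasible and has objective value at most $C\mu$. Lemma 1, applied to this point and to $z$, gives $R\|e_y\|\le C\mu^{1/m}$. In other words,

$$\|d_y\|\le C\mu^\kappa r,\qquad \kappa=\frac1m-\frac1\nu>0. \tag{12}$$

Now (10) yields $r^2\le Cr^\nu/\mu+C\mu^{2\kappa}r^2$. For small $\mu$ the last term can be absorbed, so $\mu\le Cr^{\nu-2}$. Substituting this in (12) proves the lemma with $A=1+\kappa(\nu-2)$. □

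**Theorem 3.** *Assume (A1)–(A3), with data of class $C^{m,\alpha}$ near $S$ for some $\alpha\in(0,1]$.*

*(i) The dual path has finite length.*

*(ii) If $\nabla^2b\succ0$ on $U$, the primal path has finite length. This applies in particular if the solution is unique or the constraints are linear or quadratic.*

*(iii) If the solution is unique, the length of the primal path over $(0,\mu]$ is $O(\mu^{1/m})$.*

*Proof.* We keep the notation of Lemma 8, and primes denote values at $\tau'>\tau$.

(i) By (2), (6) and (9), we have $\phi(c_i^\mu(\zeta')/c_i^\mu(\zeta))\le(\Delta\omega)^2$. On $\mathcal K$ the functions $c_i^\mu$ lie between two positive constants, so $|c_i^\mu(\zeta')-c_i^\mu(\zeta)|\le C\Delta\omega$. Lemma 8(i) then gives

$$|c_i^{\mu'}(\zeta')-c_i^\mu(\zeta)|\le C\Delta\omega .$$

Since $\omega$ is bounded and increasing, the denominator in (7) has bounded variation. It is bounded away from zero, and the numerator is monotone and bounded. Hence $\lambda_i$ has bounded variation.

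(ii) For small $\mu$ the set $\chi(\mu)$ is a point. Otherwise it would contain a segment, and Lemma 9 would give $\mu\le C\|d\|^{\nu-2}$ for arbitrarily small $d$.

After reducing $\tau_0$, the path $z=(x,y)$ and the function $\omega$ are thus continuous in $\tau$. They extend continuously to $\tau=0$, by Theorem 2 and by monotonicity.

Apply (10) with $z+d=(x',D_\mu\eta')$. Since $Mw_j\ge1$, we have $\|d_y\|\le\|y'-y\|+C(\tau'-\tau)$. With (6) and (9), this gives

$$\|x'-x\|\le C\big(\|y'-y\|+\Delta\omega\big). \tag{13}$$

It therefore suffices to verify the hypothesis of Lemma 6 for $u=(y,\omega)$. The coordinate $\omega$ is already monotone.

Let $h$ be small, and let $J$ be an interval on which the coordinates of $u$ have oscillation at most $h$. By (13), the arc $z(J)$ lies in a closed ball $\mathcal B$ of diameter $h'=Ch$. On the part of $J$ where $\mu\le(h')^\nu$, Lemma 2 gives $\|y\|\le Ch^{\nu/m}$. There we approximate $y$ by zero.

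On the rest of $J$, we use Taylor polynomials shifted by constants. They provide polynomials $\hat f,\hat c_i$ of degree at most $m$ with

$$0\le\hat f-f\le Ch^q,\qquad 0\le c_i-\hat c_i\le Ch^q\qquad\text{on }\mathcal B .$$

The corresponding penalized function satisfies $\hat\Phi_\mu\ge\Phi_\mu$ on $\mathcal B$. At the central point $z$, (4) gives $\hat c_i(z)\ge(1-Ch^q/\mu)\,c_i(z)$, where $h^q/\mu\le Ch^{\alpha/2}$ is small. Hence $\hat\Phi_\mu(z)\le\Phi_\mu(z)+C_2h^q$ for a constant $C_2$.

The lower semicontinuous function $\hat\Phi_\mu$ attains its minimum on $\mathcal B$. Choose minimizers $\hat z$ as in Lemma 7, and put $d=\hat z-z$. Then

$$\Phi_\mu(z+d)-\Phi_\mu(z)\le C_2h^q,\qquad \|d\|^\nu\le(h')^\nu\le\mu .$$

Either $\|d\|^\nu<C_2h^q$, or Lemma 9 applies and $\|d_y\|\le Ch^A$. On all of $J$, each coordinate of $y$ is therefore within $Ch^{A'}$ of an $(N+1)$-monotone function, where

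$$A'=\min\{\nu/m,\ q/\nu,\ A\}>1 .$$

Lemma 6 and (13) complete the proof of (ii).

(iii) Here $z=y$, and the same argument applies to $u=y$ alone. The arc over $(0,\mu]$ has diameter $O(\mu^{1/m})$ by Lemma 2. The last claim of Lemma 6 gives the result. □

## 7. Data of class $C^\infty$

For infinitely differentiable data, the Hessian of $b$ may be allowed to degenerate. The reason is that the rescaled problems form a smooth family up to $\mu=0$.

Assume that $b$ is nowhere flat, so that the rescaled central points tend to a point $\bar\zeta$ by the proof of Theorem 2. Let $M$ now be a common denominator of the $w_j$, and hence of the $v_i$. Write $\mu=\tau^M$ and $G(\zeta,\tau)=G_\mu(\zeta)$.

**Lemma 10.** *Let the data be of class $C^\infty$, and let $b$ be nowhere flat. Then $G$ extends to a $C^\infty$ function near $(\bar\zeta,0)$. There are an integer $k$ and $s_0>0$ such that, for small $\tau\ge0$, every minimizer $\zeta$ of $G(\cdot,\tau)$ satisfies*

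$$G(\zeta+d,\tau)-G(\zeta,\tau)\ge\|d\|^k/C\qquad\text{for }\|d\|\le s_0. \tag{14}$$

*Proof.* For each data function $g$, the function $g(x,D_{\tau^M}\eta)$ is smooth in $(\zeta,\tau)$. For every $\zeta$ it is $O(\tau^{Mv(g)})$ as $\tau\downarrow0$. By Taylor's formula in $\tau$, it equals $\tau^{Mv(g)}$ times a smooth function. As $c_i^0(\bar\zeta)>0$, the first claim follows.

Suppose that, for some unit vector $e$, all derivatives of order at least two of $s\mapsto G_0(\bar\zeta+se)$ vanish at $0$. Both $b$ and $G_0-b$ are convex. Hence $b(\bar x+se_x)$ differs from its tangent by $O(|s|^j)$ for every $j$, which forces $e_x=0$. But then $G_0(\bar\zeta+se)$ is analytic in $s$ by (5), and therefore affine near $0$. This contradicts Lemma 5.

By compactness of the unit sphere, there is a $k$ such that $\max_{2\le j\le k}|\partial_e^jG|\ge1/C$ near $(\bar\zeta,0)$, for all unit vectors $e$.

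The function $\ell(s)=G(\zeta+se,\tau)-G(\zeta,\tau)$ is nonnegative and nondecreasing for $s\ge0$. Its Taylor polynomial $P$ of degree $k$ satisfies $\max_{[0,s]}|P|\ge s^k/C$ for $s\le1$. Thus $\ell(s)\ge s^k/C-Cs^{k+1}$ for small $s$, which gives (14). □

**Theorem 4.** *Assume (A1), (A2), and (A3) for some $m$, with data of class $C^\infty$ near $S$. If $b$ is nowhere flat, in particular if the constraints are analytic, then the primal and dual paths converge and have finite length.*

*Proof.* By Theorems 2 and 3, only the primal length remains. By (14), the rescaled path $\zeta(\tau)$ is single-valued, and hence continuous, on some interval $[0,\tau_0]$. We apply Lemma 6 to $u=(\zeta,\tau)$.

Suppose that the coordinates of $u$ have oscillation at most $h$ on $J$. Then $\zeta(J)$ lies in a closed ball $\mathcal B$ of radius $Ch$. On $\mathcal B\times J$, the function $G$ is within $Ch^{k+1}$ of a polynomial of degree at most $k$.

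Choose minimizers $\hat\zeta(\tau)$ of this polynomial on $\mathcal B$, using Lemma 7 with $p=0$. By (14), $\|\hat\zeta-\zeta\|\le Ch^{(k+1)/k}$. So $u$ has finite length, and so does its polynomial image $(x,D_{\tau^M}\eta)$. □

*Additional notes*

If all the data are analytic, (A3) follows from (A2) by the Łojasiewicz inequality [6]. Under (A1) and (A2), Theorem 4 thus recovers the convergence known for analytic programs of the form (1). It shows that analyticity can be replaced by smoothness and two conditions of finite order.

Examples 1 and 2 show that $C^m$ cannot be replaced by $C^{m-1,1}$ in Theorem 2, for any $m\ge2$. For even $m$, they also show that $C^{m,\alpha}$ cannot be replaced by $C^m$ in Theorem 3(i) and (ii).

Two questions about length remain undecided for data of class exactly $C^m$: the case of odd $m$, and the case of the primal path when the solution is unique. In the latter case, Example 3 and Theorem 3 place the threshold between $C^{m-1,1}$ and $C^{m,\alpha}$.

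## References

1. Azagra, D., Ferrera, J.: Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. Proc. Amer. Math. Soc. **130**, 3687–3692 (2002)
2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
3. Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljević, V.: Coarse nodal count and topological persistence. arXiv:2206.06347 (2022)
4. Champion, T.: Tubularity and asymptotic convergence of penalty trajectories in convex programming. SIAM J. Optim. **13**, 212–227 (2002)
5. Cominetti, R.: Nonlinear averages and convergence of penalty trajectories in convex programming. In: Ill-posed Variational Problems and Regularization Techniques, Lecture Notes in Econom. and Math. Systems **477**, Springer, 1999, pp. 65–78
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
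7. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York, 1968
8. Garrido, J.G., Pérez-Aros, P., Vilches, E.: Random multifunctions as the set minimizers of infinitely many differentiable random functions. arXiv:2107.13730 (2021)
9. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
10. Graña Drummond, L.M., Peterzil, Y.: The central path in smooth convex semidefinite programs. Optimization **51**, 207–233 (2002)
11. Łochowski, R.: On truncated variation of Brownian motion with drift. Bull. Pol. Acad. Sci. Math. **56**, 267–281 (2008)
12. McCormick, G.P., Witzgall, C.: Limits of SUMT trajectories in convex programming. Report NISTIR 6074, National Institute of Standards and Technology, 1997
13. McLinden, L.: An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. Pacific J. Math. **88**, 101–161 (1980)
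14. Monteiro, R.D.C., Zhou, F.: On the existence and convergence of the central path for convex programming and some duality results. Comput. Optim. Appl. **10**, 51–77 (1998)
15. Parusiński, A., Rainer, A.: Optimal Sobolev regularity of roots of polynomials. Ann. Sci. Éc. Norm. Supér. **51**, 1343–1387 (2018)
16. Schulz, H.: Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. Indiana Univ. Math. J. **40**, 1267–1275 (1991)
17. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. **9**, 1051–1094 (1996)
18. Wright, S.J., Orban, D.: Properties of the log-barrier function on degenerate nonlinear programs. Math. Oper. Res. **27**, 585–613 (2002)
19. Yomdin, Y.: Global bounds for the Betti numbers of regular fibers of differentiable mappings. Topology **24**, 145–152 (1985)
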